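# The Exact Complexity of Planning High-Level Paths in Hostile Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that must cross a graph before a deadline while avoiding obstacles that move as Markov chains. Banfi, Shree, and Campbell (2020) proved that deciding whether a given survival probability is attainable is NP-hard, and conjectured that it is PSPACE-hard. We prove that the problem, with the deadline written in binary as in their formulation, is NEXP-complete. Hardness holds on one fixed rectangular grid with a single obstacle, which has a known starting cell, speed at most 1, and interception range 1. Only its transition probabilities and the deadline vary. Without a deadline, the same restricted problem is undecidable. We also prove that the two limit cases, survival with positive probability and with probability 1, are PSPACE-complete, already on grids of unbounded size with many deterministic obstacles. Finally, we show that the optimal survival probability can be approximated in polynomial space with exponentially small relative error.

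## 1. Introduction

An intruder who knows the probabilistic patrol patterns of some guards would like to reach a target by the safest route. Banfi, Shree, and Campbell (2020) formalized this task as Path Planning in Hostile Environments (PPHE). Their main theorem states that its decision version is NP-hard under ten simultaneous restrictions. They left its membership in NP and in PSPACE open, conjectured PSPACE-hardness, and asked for further lower bounds for two limit cases.

We determine the complexity of all three problems. The general problem is NEXP-complete, which proves the conjecture and rules out membership in NP unconditionally. The two limit cases are PSPACE-complete. Our lower bounds keep eight of the ten restrictions; each of the other two is known to place the problems in NP. Moreover, the earlier reduction needs a growing grid and a growing number of obstacles, whereas our NEXP-hardness proof uses one obstacle on one fixed grid.

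Section 2 recalls the model and states the results. Section 3 builds a corridor whose parts open and close according to a timetable, which both reductions use. Section 4 proves the upper bounds. Sections 5 and 6 discuss earlier work and remaining questions. The two reductions are given in Appendix A.

## 2. Problem Setting

Section 2.1 recalls the model of Banfi et al. (2020), Section 2.2 states our theorems, and Section 2.3 comments on their scope.

### 2.1 Environment, Agent, and Obstacles

The environment is a connected undirected graph $G=(V,E)$. A path $\pi$ starts at $\pi[0]=v_s$, waits or crosses one edge at each step, and ends on reaching $v_g$ at time $|\pi|$.

A static obstacle $s\in S$ exists with probability $p_s<1$ and occupies a connected set $V(s)\subseteq V\setminus\{v_s,v_g\}$. A dynamic obstacle $d\in D$ exists with probability $p_d$ and follows a Markov chain on $V$ with initial distribution $\mathbf b^d(0)$ and matrix $M^d$. It intercepts the agent at time $t\ge1$ if it is then in a prescribed set $N^d(\pi[t])$. Obstacles are independent, and all probabilities are rationals written in binary.

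Let $u_d(\pi)$ be the probability that the trajectory of $d$ does not intercept $\pi$. To compute it, start from $\mathbf b^d(0)$. For $t=1,\dots,|\pi|$, multiply by $M^d$ and set the entries in $N^d(\pi[t])$ to zero. Then add up the entries. The *survivability* of $\pi$ is

$$\prod_{s:\ \pi\text{ meets }V(s)}(1-p_s)\ \prod_{d\in D}\bigl(1-p_d+p_d\,u_d(\pi)\bigr).\tag{1}$$

An obstacle has *range 1* if $N^d(v)$ consists of $v$ and its neighbors. We then say that it *sees* its own cell and the adjacent ones.

### 2.2 Decision Problems and Complexity Results

An instance includes a deadline $T$, written in binary. Let OPT be the largest survivability of a path with $|\pi|\le T$, or 0 if there is no such path.

**Problem 1 (PPHE-D).** Given an instance and a rational $\bar p$, is $\mathrm{OPT}\ge\bar p$?

**Problem 2 (PPHE-D0).** Given an instance, is $\mathrm{OPT}>0$?

**Problem 3 (PPHE-D1).** Given an instance, is $\mathrm{OPT}=1$?

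Banfi et al. (2020, Theorem 1) prove that PPHE-D is NP-hard under the following conditions.

1. $G$ is a rectangular grid.
2. Static obstacles are pairwise disjoint.
3. Dynamic obstacles cross at most one edge per step.
4. Every dynamic obstacle surely reaches an absorbing state within $|V|$ steps.
5. No dynamic obstacle can visit a static one by time $T$.
6. Interception ranges are at most 1.
7. Whether a dynamic obstacle intercepts the agent depends only on their distance.
8. Every dynamic obstacle surely exists and has a known starting vertex.
9. $T\le|V|$.
10. No two dynamic obstacles can occupy the same vertex at the same time $t\le T$.

Our main result is the following.

**Theorem 1.** *PPHE-D is NEXP-complete. It remains NEXP-hard when Conditions (1)–(3), (5)–(8), and (10) hold together with the following two:*

*(a) **single obstacle:** $S=\emptyset$, and $D$ consists of one obstacle of range 1;*

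*(b) **fixed environment:** $G$, $v_s$, $v_g$, $\bar p$, and the obstacle's starting cell are suitable constants, so that the input consists only of $M^d$ and $T$.*

*Under the same restrictions, the problem is NP-complete if $T$ is written in unary, and undecidable if the deadline is removed.*

Condition (4) and Condition (9) each place PPHE-D in NP (Banfi et al., 2020, Theorem 4). Combining this with the two hardness theorems classifies every combination of the ten conditions.

**Corollary 1.** *PPHE-D restricted by any subset of Conditions (1)–(10) is NP-complete if the subset contains (4) or (9), and NEXP-complete otherwise.*

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ (Seiferas, Fischer, & Meyer, 1978). Hence PPHE-D is not in NP, and neither missing condition can be added to the NEXP-hardness statement. Also, PPHE-D is in PSPACE only if $\mathrm{PSPACE}=\mathrm{NEXP}$.

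For the limit cases we prove a gap result.

**Theorem 2.** *It is PSPACE-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$. This holds under Conditions (1)–(3), (5)–(8), and (10), with $S=\emptyset$ and with all dynamic obstacles deterministic and of range 1.*

PPHE-D0 and PPHE-D1 belong to PSPACE (Banfi et al., 2020, Theorems 5 and 6), so both are PSPACE-complete. That paper proves NP-hardness of PPHE-D0 under Conditions (1)–(9), and gives no lower bound for PPHE-D1.

Theorem 2 also shows that approximating OPT within any factor is PSPACE-hard. Our last theorem matches this bound.

**Theorem 3.** *Given an instance and an integer $k$ in unary, one can compute in polynomial space a number $\zeta$, represented by a binary mantissa and exponent, such that $(1-2^{-k})\,\mathrm{OPT}\le\zeta\le\mathrm{OPT}$.*

### 2.3 Remarks

The fixed grid of Theorem 1 is very large, and we have not tried to minimize it. The reduction also relies on exact comparison with $\bar p$, which Theorem 3 shows to be unavoidable unless $\mathrm{PSPACE}=\mathrm{NEXP}$. Theorem 2 involves no numerical precision, but its grid and its number of obstacles grow with the input.

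## 3. A Timetabled Corridor

A *timetable* on *zones* $1,\dots,z$ specifies which zones are open in each *slot* $n\in\mathbb Z$. A *run* is a finite sequence of zones $q_{n_0},q_{n_0+1},\dots$ such that all zones between $q_n$ and $q_{n+1}$, inclusive, are open in slot $n$. We realize timetables on a grid with cells $(x,y)$, $y\ge0$, using *guards*, by which we mean deterministic trajectories of range 1.

**Zones.** An *ordinary zone* at column $c$ is the block $\{c,c+1\}\times\{0,1\}$. A *wide zone* at column $c$ is $\{c,c+1,c+2\}\times\{0,1\}$ without $(c+1,1)$. Wide zones must be open in every slot.

The zones are placed from left to right, with one spare column between consecutive zones and one at each end. The cell $(x,0)$ of a spare column is a *connector*. Zones and connectors form the *corridor*.

**Walls.** A *wall* is a motionless guard. We put one at $(x,2)$ for every spare column $x$, and one at $(c+1,2)$ for a wide zone at column $c$. Within the columns of the corridor, the walls see exactly those cells of rows 0–2 that are outside the corridor.

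**Rings.** Slot $n$ is the time interval $[t_0+nK,\ t_0+(n+1)K]$. Here $K$ is even and exceeds by at least 20 the horizontal distance between any two zone cells.

Suppose that the status of the ordinary zone at column $c$ repeats every $2H$ time steps, where $2H$ is a multiple of $K$. Its *ring* is the directed cycle on $\{c,c+1\}\times\{0,\dots,H-1\}$ that descends column $c$ and ascends column $c+1$. Guards circulate on it at unit speed, according to the following rule:

> $(*)$ A guard is at $(c,0)$ at time $\theta$ iff $\theta\equiv c\pmod 2$ and $\theta$ is within distance 4 of a slot in which the zone is closed.

**Lemma 1.**

*(a) Suppose that, from some slot boundary on, the agent stays in the corridor, is seen by no guard, and ends in a zone. Then there is a run $(q_n)$ ending in that zone with the following properties. At the start of slot $n$, the agent is in or next to $q_n$. During slot $n$, it stays within the maximal interval of open zones containing $q_n$ and the connectors next to them.*

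*(b) Every run whose first zone is also open in the preceding slot can be followed in row 0 without being seen. The agent stands still in each slot with $q_n=q_{n+1}$.*

*Proof.* (a) Let $t$ be within distance 1 of a slot in which the zone at column $c$ is closed. By $(*)$, guards occupy $(c,0)$ and $(c+1,1)$ if $t\equiv c\pmod2$, and they occupy $(c,1)$ and $(c+1,0)$ otherwise. So the whole zone is seen at every such time, and each adjacent connector is seen at every second such time.

Let $t$ be the start of slot $n$. If the agent is in a zone at time $t$ or $t+1$, let $q_n$ be the first such zone. Otherwise it is on the same connector at both times, and we let $q_n$ be an adjacent zone. In either case, $q_n$ is open in slots $n-1$ and $n$.

During slot $n$ the agent enters no closed zone. It therefore stays in one component of the corridor with the closed zones deleted, and this component contains $q_n$ and $q_{n+1}$. For the last slot, take the final zone as $q_{n+1}$.

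(b) A guard that is at $(c,0)$ at time $\theta$ sees row 0, on that lap, only at times $\theta-1,\dots,\theta+2$. It then sees only cells in columns $c-1,\dots,c+2$. Thus a ring sees no cell of row 0 at times more than 6 steps away from the closed slots of its zone.

In slot $n$, let the agent wait 10 steps, walk to $q_{n+1}$, and wait there. The walk ends at least 10 steps before the slot does, and each wait takes place in a zone that is open on both sides of the relevant boundary. The agent is therefore never seen. □

## 4. Upper Bounds

For membership in NEXP, guess a path of length at most $T$ and evaluate Eq. (1) exactly. The number of operations and the lengths of all numbers are polynomial in $T$ and the input length. The same algorithm gives membership in NP when $T$ is unary.

*Proof of Theorem 3.* A nondeterministic machine guesses the path one step at a time. It stores the time, the current vertex, the static obstacles met so far, and one vector for each dynamic obstacle. It evaluates Eq. (1) in floating-point arithmetic with $L$-bit mantissas, rounding down after each operation. The number of operations is bounded by some $Q$ equal to $T$ times a polynomial in the input length.

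Treat $1-p_s$ and $1-p_d$ as input constants, so that no subtraction occurs. Each rounding multiplies a value by a factor in $[1-2^{1-L},1]$. Computed values are multiplied only by input constants or by values belonging to other obstacles. The result is therefore a polynomial in the rounding factors, with nonnegative coefficients and degree at most one in each factor.

For $L=k+1+\lceil\log_2Q\rceil$, it follows that the result lies between $1-2^{-k}$ and 1 times the true survivability. Exponents are bounded in absolute value by $T$ times a polynomial, so they have polynomially many bits.

Whether some path has a computed value above a given floating-point number is thus decidable in nondeterministic polynomial space. By Savitch's theorem (1970), it is decidable in polynomial space. Trying all numbers of this format yields the largest computed value, which is our $\zeta$. □

## 5. Related Work

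The closest work is that of Banfi et al. (2020), and we know of no later improvement of its bounds. NP-hardness is also known for several neighboring models. These include the optimal searcher path problem (Trummel & Weisinger, 1986), planning among uncertain static obstacles (Shimanuki & Axelrod, 2021), and routing many agents past traps that must reload (Kaczmarczyk, Schierreich, Tanujaya, & Xu, 2026).

Our first reduction starts from probabilistic automata. Their emptiness problem is undecidable (Nasu & Honda, 1969), even in fixed dimension (Claus, 1981; Blondel & Canterini, 2003; Hirvensalo, 2007). Rote (2024) gives sharper versions and a history. Lemma 2 below is the construction of these papers, including the normalization of Turakainen (1969), with word lengths tracked. We claim no novelty for it.

Such results transfer directly to planning models in which an action selects a transition matrix (Madani, Hanks, & Condon, 2003). In PPHE the agent cannot steer the chain. It can only delete probability mass near itself, and every deletion counts against it. Our contribution is to simulate an automaton under these constraints, using a single nearest-neighbor chain in the plane.

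Storing a computation in the current time is an idea of Reif and Sharir (1994). Sutner and Maass (1988) prove PSPACE-completeness for time-dependent graphs whose periods can be very large. Austin, Bose, Mazzocchi, and Totzke (2024) evaluate quantified formulas by reading the bits of the time, in graphs whose edges are controlled by Presburger formulas.

A deterministic PPHE obstacle has period at most $|V|$, so it cannot read the high-order bits of the time directly. Our second reduction uses residues modulo small primes instead, as Göller and Lohrey (2010) do for one-counter processes. Estimating a number from its residues by a sum of fractions is standard in residue arithmetic. Our bypass gadgets follow the idea of encoding alternation in narrow mazes (Barrington, Lu, Miltersen, & Skyum, 1998).

## 6. Conclusions

With a binary deadline, deciding a survival threshold is NEXP-complete, and the two limit cases are PSPACE-complete. Approximating the optimum is PSPACE-hard and possible in polynomial space. Our reductions use two dimensions and interception range 1. They do not settle the complexity on lines or trees, or for obstacles of range 0.

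## Appendix A. Proofs of the Hardness Results

### Proof of Theorem 1

We begin with an outline. The obstacle first chooses a role at random. Most likely it becomes one of the guards of a timetabled corridor, and each guard is so probable that the agent must avoid them all. Otherwise it becomes a *messenger*, which repeatedly crosses one zone after random delays.

The timetable forces the agent to meet the messenger at most crossing times, but leaves it one binary choice per round. The probability mass that escapes is multiplied by one of two matrices, according to this choice. Leaving the corridor costs one last meeting. We tune its cost so that comparing the survivability with a fixed threshold tests one entry of the matrix product.

We reduce from the following problem, in which $A_w=A_{w_1}\cdots A_{w_n}$.

**MATRIX WORD**
INSTANCE: rational stochastic $m\times m$ matrices $A_0,A_1$ and an integer $N$.
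QUESTION: is there $w\in\{0,1\}^*$ with $1\le|w|\le N$ and $A_w(1,m)\le1/m$?

**Lemma 2.** *For some fixed $m\ge3$, MATRIX WORD is NEXP-hard with $N$ in binary, NP-hard with $N$ in unary, and undecidable without the bound $N$.*

*Proof.* Fix a nondeterministic one-tape Turing machine which, depending on its first input symbol, runs one of three machines: an exponential-time machine for a NEXP-complete language, a polynomial-time machine for SAT, or a universal machine.

The standard encoding of configurations (Post, 1947) gives a fixed string rewriting system with nonempty rule sides and a letter $f$. An input $x$ is accepted iff its initial configuration $s$ rewrites to $f$. An accepting computation of length $t$ gives a derivation of $O(t+|x|)$ strings, each of length $O(t+|x|)$.

Form pairs $(u_i,v_i)$, $1\le i\le k$, consisting of the rules and of $(a,a)$ for every letter $a$, including a new letter $\#$. For a sequence $I$ of indices, let $u_I$ and $v_I$ be the corresponding concatenations. We claim that $s$ rewrites to $f$ iff some $I$ satisfies

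$$u_I\,f\#=s\#\,v_I.\tag{2}$$

A derivation $s=s_0\to\dots\to s_l=f$ gives a solution with $u_I=s_0\#\cdots s_{l-1}\#$ and $v_I=s_1\#\cdots s_l\#$. For the derivation above, $|I|=O((t+|x|)^2)$.

Conversely, cut a solution at the pairs $(\#,\#)$ into pieces $I_1,\dots,I_{l+1}$. Eq. (2) forces $I_{l+1}$ to be empty, $u_{I_1}=s$, $u_{I_{j+1}}=v_{I_j}$ for $j<l$, and $v_{I_l}=f$. Each $u_{I_j}$ rewrites to $v_{I_j}$, which proves the claim.

Read strings as integers in a fixed base, using nonzero digits. Appending an index to $I$ changes the values of $u_I$ and $s\#v_I$ by affine maps. It therefore acts linearly on the six monomials of degree at most two in these values. This gives fixed $6\times6$ matrices $B_i$, a fixed column $\varphi$, and a row $\xi$ computable from $s$ in polynomial time, such that $\xi B_I\varphi$ is the squared difference of the two sides of Eq. (2).

To obtain two letters, take $k$ blocks of dimension 6. Let $C_0$ shift the blocks cyclically, and let $C_1=\operatorname{diag}(B_1,\dots,B_k)$. Let $\xi'$ have $\xi$ in the first block and zeros elsewhere, and let $\varphi'$ have $\varphi$ in every block. Each binary word $w$ then determines a sequence $I$ with $\xi'C_w\varphi'=\xi B_I\varphi$. Each $I$ arises from a word of length at most $k|I|$.

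For nonempty $w$, this number is the upper right entry of $\hat C_w$, where

$$\hat C_\sigma=\begin{pmatrix}0&\xi'C_\sigma&\xi'C_\sigma\varphi'\\0&C_\sigma&C_\sigma\varphi'\\0&0&0\end{pmatrix}.$$

Add an index with a zero row, and use its column to make all row sums zero. Then add an index with a zero column, and use its row to make all column sums zero. The resulting matrices $Z_\sigma$ have dimension $m=6k+4$ and zero row and column sums. Their products agree with $\hat C_w$ on the old indices. Order the indices so that $Z_w(1,m)=\xi'C_w\varphi'$.

Let $J$ have all entries $1/m$, and put $A_\sigma=J+\varepsilon Z_\sigma$, where $1/\varepsilon=m\,(1+\max_{\sigma,i,j}|Z_\sigma(i,j)|)$. These matrices are stochastic. Since $JZ_\sigma=Z_\sigma J=0$, we have $A_w=J+\varepsilon^{|w|}Z_w$ for nonempty $w$.

Thus $A_w(1,m)\le1/m$ iff $w$ determines a solution of Eq. (2). Taking $N$ to be a suitable constant times $(t+|x|)^2$, where $t$ is the relevant time bound, gives the two hardness claims. The universal machine gives undecidability. □

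#### Timetable Block

We use six zones. Zones 1, 2, 4, 5, 6 are ordinary and lie at columns 0, 3, 10, 13, 16. Zone 3 is wide and lies at column 6. The diagram shows columns $-1,\dots,18$, with `#` for walls and `-` for connectors.

```
y=2   # . . # . . # . # . # . . # . . # . . #
y=1   . 1 1 . 2 2 . 3 . 3 . 4 4 . 5 5 . 6 6 .
y=0   - 1 1 - 2 2 - 3 3 3 - 4 4 - 5 5 - 6 6 -
```

Take $K=40$. *Tick* $\tau$ consists of slots $3\tau$, $3\tau+1$, and $3\tau+2$, so it lasts 120 steps. Put $W=2m^2$ and $P=36W$. For $1\le i,j\le m$ and $\sigma\in\{0,1\}$, define

$$a_i=2m(i-1),\qquad b_{\sigma j}=10W+\sigma m+j-1,\qquad e_j=22W+a_j.$$

These numbers lie in $[0,W)$, $[10W,11W)$, and $[22W,23W)$, respectively. The timetable has a period of $P$ ticks. Its open zones are listed below.

| $\tau \bmod P$ | first slot | middle slot | last slot |
|---|---|---|---|
| $a_i$ with $i<m$, or $e_j$ | 123 | 13 | 13 |
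| $a_m$ | 123 | 13 | 13456 |
| $b_{0j}$ | 13 (123 if $j=1$) | 13 | 13 (1345 if $j=m$) |
| $b_{1j}$ | 35 (1235 if $j=1$) | 35 | 35 (345 if $j=m$) |
| any other value (*forced* tick) | 123 | 3 | 3 |

A run is *pinned* at tick $\tau$ if $q_{3\tau+1}=3$. For a word $w$ of length $n\ge1$, let $F(w)$ consist of:

- the forced ticks in $[W,\ nP+a_m]$;
- the ticks $(\nu-1)P+b_{1-w_\nu,\,j}$, for $1\le\nu\le n$ and $1\le j\le m$;
- the tick $nP+a_m$.

**Lemma 3.** *Consider runs that start at slot $3W+1$ and end on first reaching zone 6. Each such run ends in a tick $nP+a_m$ with $n\ge1$, and is pinned throughout $F(w)$ for some $w\in\{0,1\}^n$. Conversely, for every nonempty $w$, some such run ends in tick $|w|P+a_m$ and is pinned exactly on $F(w)$.*

*Proof.* Zone 6 is open only in the last slot of the ticks $nP+a_m$, and $n\ge1$ because $a_m<W$. In that slot the run must come from zone 3, so it is pinned at its final tick. It is also pinned at every forced tick.

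In each period, the run is in zone 1 or zone 3 in the middle slot of tick $b_{01}$. If it is in zone 3, then the closed zones 2 and 4 keep it pinned at every $b_{0j}$. If it is in zone 1, it stays there until tick $b_{11}$ begins. It must then move to zone 3, and it is pinned at every $b_{1j}$. Let the letter of this period be 1 in the first case and 0 in the second.

For the converse, go to zone 3 in the first slot of each forced tick. Go to zone 1 in the first slot of each tick $a_i$ or $e_j$, except the final tick. Treat the letters as follows.

- For letter 0, go to zone 1 at the start of $b_{01}$, and return to zone 3 at the start of $b_{11}$.
- For letter 1, stay in zone 3 until the last slot of $b_{0m}$, go to zone 5 in that slot, and return in the last slot of $b_{1m}$.

In the final tick, stay in zone 3 and then go to zone 6. □

#### Messenger Block

Put $\alpha=1/(4m+1)$, and define a distribution $h$ of delays by

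$$h(b_{\sigma j}-a_i)=\alpha A_\sigma(i,j),\qquad h(e_j-b_{\sigma j})=\alpha,\qquad h(14W)=\alpha,$$

with $h=0$ elsewhere. The three kinds of delay lie in $(9W,11W)$, $(11W,13W)$, and $\{14W\}$.

The $a_i$ are distinct multiples of $2m$, and the $b_{\sigma j}$ are $2m$ consecutive integers. Hence each of the differences $b_{\sigma j}-a_i$ and $e_i-b_{\sigma j}$ determines $(i,\sigma,j)$. In particular, $h$ is well defined. Its total weight is $(2m+2m+1)\alpha=1$.

Put $r=1/(m-(m-1)\alpha)$ and $\gamma=r\alpha$. Then $r<1/2$, and

$$\frac{r(1-\alpha)}{1-\gamma}=\frac1m.\tag{3}$$

The messenger descends column 6, moves through $(6,0),(7,0),(8,0)$, and ascends column 8. At $(8,2)$ it moves with probability $1-r$ to the absorbing cell $(7,2)$, and otherwise continues upward. At $(8,\,60\ell-2)$, for $1\le\ell\le14W$, it turns left with probability $h(\ell)/\sum_{\ell'\ge\ell}h(\ell')$. It then crosses to column 6 and descends again.

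A lap through row $y$ takes $2y+4$ steps. So after each visit to $(6,0)$, the next visit occurs exactly $\ell$ ticks later with probability $r\,h(\ell)$. We will arrange the first visit to occur at the midpoint of tick 0.

**Lemma 4.** *For a word $w$ of length $n\ge1$, the probability that the messenger visits $(6,0)$ in some tick of $F(w)$ is*

$$\kappa(w)=\frac1m+\gamma^{3n}\Bigl(A_w(1,m)-\frac1m\Bigr).$$

*Proof.* Consider a period whose letter is $\sigma$, and count ticks from its start.

From $a_i$, the next visit lies in $(9W,15W)$. The only ticks there outside $F(w)$ are the $b_{\sigma j}$, and $b_{\sigma j}$ is reached with probability $\gamma A_\sigma(i,j)$.

From $b_{\sigma j}$, the next visit lies in $(19W,25W)$, where only the $e_i$ are outside $F(w)$. Delays of the first kind arrive before $22W$, and the delay $14W$ arrives at $24W$ or later. Among the differences $e_i-b_{\sigma j}$, only the one with $i=j$ has positive weight. So $e_j$ is reached with probability $\gamma$, and no other $e_i$ is reached.

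From $e_j$, delays of the first two kinds lead to forced ticks in $(31W,36W)$. The delay $14W$ leads to $P+a_j$, with probability $\gamma$.

In each of these three stages, the messenger returns outside $F(w)$, or at the start ticks $a_j$ of the next period, with total probability $\gamma$. It returns at another tick, which belongs to $F(w)$ and to the current period, with probability $r(1-\alpha)$.

The messenger starts at $a_1=0$. After $3n$ stages it is at $nP+a_j$, with no earlier visit in $F(w)$, with probability $\gamma^{3n}A_w(1,j)$. Only $j=m$ then contributes, since any further visit comes after tick $nP+a_m$. Therefore

$$\kappa(w)=r(1-\alpha)\sum_{l=0}^{3n-1}\gamma^l+\gamma^{3n}A_w(1,m),$$

and Eq. (3) gives the claim. □

#### Loading Block

We now obtain the guards and the messenger from one chain with one starting cell. Set

$$H=60P,\quad Y=2H,\quad t_0=Y-54,\quad R=t_0+120W+10,\quad L=60W-21.$$

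The grid is $\{-R,\dots,18\}\times\{0,\dots,Y\}$, with $v_s=(-R,0)$ and $v_g=(16,0)$. All five rings have height $H$. The obstacle starts at $(0,Y)$ and moves left or right along the top row. Its possible routes are as follows.

- **Door.** If it moves left, it continues to $(-L,Y)$, descends to $(-L,0)$, and moves right to the absorbing cell $(-2,0)$. It arrives at time $2L+Y-2=R$.
- **Two walls.** At $(5,Y)$ it may turn down, and at $(18,Y)$ it must. It then descends to row 2 and stays there.
- **Messenger.** At $(6,Y)$ it may turn down and become the messenger. It reaches $(6,0)$ at time $Y+6=t_0+60$, the midpoint of tick 0.
- **Rings and the other walls.** For $c\in\{0,3,10,13,16\}$, it may turn down at $(c+1,Y)$. After $k$ downward steps, where $1\le k\le H$, it steps left and ascends to $(c,Y-1)$. It steps left again and descends to $(c-1,3)$. From there it either moves to the absorbing cell $(c-1,2)$, or enters the ring at $(c,3)$ and circulates forever.

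On the last route, the first visit to $(c,0)$ occurs at time $\theta=Y+c+2+2k$. As $k$ ranges over $1,\dots,H$, these times represent each residue modulo $2H$ of the parity of $c$ exactly once. We allow exactly those $k$ for which $\theta$ satisfies $(*)$. At the largest allowed $k$, the turn is compulsory.

Routes share cells only where they branch or merge as described, so these rules define a nearest-neighbor Markov chain. Unused cells are absorbing.

Give probability $1/2$ to each option at every branching of this block, except at $(6,Y)$. There are finitely many trajectories other than those of the messenger. Choose the turning probability at $(6,Y)$ to be a positive rational so small that the probability $\mu$ of becoming the messenger is below the probability of each of them. Note that $\mu$ depends only on $m$.

We call these finitely many trajectories guards. We also count as a guard the messenger trajectory that is absorbed at $(7,2)$ on its first lap. Its probability is $\mu(1-r)>\mu/2$. Thus **every guard has probability greater than $\mu/m$.**

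From time $Y+22$ on, the ring guards in rows 0 and 1 are exactly those prescribed by $(*)$. Every ordinary zone is closed in slot 4, which is the interval $[Y+106,\,Y+146]$. Each ring therefore has an allowed $\theta\le Y+146$. It follows that every wall is in place by time $Y+146<R$.

#### Putting Blocks Together

Set $p_d=1$, $\bar p=1-\mu/m$, and $T=t_0+120(NP+a_m+1)$. Only $T$ and the turning probabilities in column 8 depend on the input, and they are computable in polynomial time. Conditions (2), (5), and (10) are vacuous. Conditions (1), (3), and (6)–(8) hold by construction.

*From words to paths.* Suppose that $1\le|w|\le N$ and $A_w(1,m)\le1/m$. The agent runs along row 0 and reaches $(0,0)$ at time $R$.

The door guard never sees it. When that guard is at $(-L,1)$, the agent is at $(1-L,0)$, and afterwards the guard is at least two cells behind. The only other guards that could see the approach are those of ring 1, at times $R-1$ and $R$. These times are 9 and 10 steps into slot $3W$, in which zones 1, 2, and 3 are open, so they are safe.

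The agent walks on to zone 3. It then follows the run for $w$ from Lemma 3, as in Lemma 1(b), and reaches $v_g$ by time $T$. Only the messenger can see it. The messenger is in rows 0 and 1 only during middle slots, and outside $F(w)$ the agent spends these slots in zone 1 or zone 5. By Lemma 4, the survivability is at least $1-\mu\kappa(w)\ge\bar p$.

*From paths to words.* Suppose that $|\pi|\le T$ and that $\pi$ has survivability at least $\bar p$. Then no guard sees $\pi$.

Let $C=\{0,\dots,18\}\times\{0,1\}$. From time $R$ on, every cell outside $C$ and adjacent to it is seen by a wall or by the door guard. The start $v_s$ is at distance $R$ from $C$, and $v_g\in C$. Hence $\pi[R]=(0,0)$, and the agent stays in the corridor afterwards. Lemmas 1(a) and 3 give a run that is pinned throughout $F(w)$, for some $w$ with $1\le|w|\le N$.

In the middle slot of a pinned tick, the agent is confined to zone 3 and the connectors $(5,0)$ and $(9,0)$. We check that it cannot dodge a messenger that visits $(6,0)$ in this tick, say at time $\theta$.

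- To be unseen at time $\theta$, the agent must be at $(8,0)$, $(8,1)$, or $(9,0)$.
- At time $\theta+1$ the messenger is at $(7,0)$, so the agent must be at $(8,1)$ or $(9,0)$.
- At time $\theta+2$ the messenger is at $(8,0)$ and sees every cell that the agent can have reached.

The survivability of $\pi$ is therefore at most $1-\mu\kappa(w)$. It follows that $\kappa(w)\le1/m$, and Lemma 4 gives $A_w(1,m)\le1/m$.

The deadline $T$ is linear in $N$, and the same equivalence holds when both bounds are removed. Lemma 2 and Section 4 now give all claims of Theorem 1. □

### Proof of Theorem 2

We reduce from the following PSPACE-complete problem (Garey & Johnson, 1979).

**QUANTIFIED 3-SAT**
INSTANCE: a formula $\Phi=Q_nx_n\cdots Q_1x_1\,\psi$, where $\psi$ is a conjunction of clauses with three literals each.
QUESTION: is $\Phi$ true?

We first encode $\Phi$ in a timetable with exponentially long periods. We then simulate it by a timetable in which every zone has a short period, so that the rings have polynomial size.

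Let $p_1,\dots,p_{n+1}$ be the first $n+1$ primes that are at least 19. They are polynomially bounded. Put $P_k=p_1\cdots p_k$, with $P_0=1$. Call a set of integers *simple* if it is given in the form

$$\Bigl\{\tau:\ \sum_i g_i(\tau\bmod p_i)\in U\Bigr\},$$

where the $g_i$ are tables of polynomially bounded nonnegative integers. The intersection of three simple sets is simple, because three sums can be combined as the digits of one number. A timetable is *simple* if the closed slots of each zone are given as a union of polynomially many simple sets.

#### Quantifier Block

**Lemma 5.** *One can construct in polynomial time a simple timetable and a starting zone for slot 0 with the following properties. If $\Phi$ is true, some run reaches the leftmost zone within $P_n+1$ slots. If $\Phi$ is false, no run ever reaches it.*

*Proof.* For each $k\le n$, choose integers $u_1,\dots,u_k$ with $1/P_k\equiv\sum_{i\le k}u_i/p_i\pmod1$. Put

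$$\Sigma_k(\tau)=\sum_{i\le k}\left\lfloor 36n\,\frac{u_i\tau\bmod p_i}{p_i}\right\rfloor.$$

Then $\Sigma_k(\tau)/(36n)$ is within $1/36$ of $\tau/P_k$ modulo 1. Define the *stage* of level $k$ in slot $\tau$ as $\Sigma_k(\tau)/(6n)$, rounded to the nearest integer and reduced modulo 6. The stage is within $2/3$ of $6\tau/P_k$ modulo 6. The slots with a given stage form a simple set.

A *$k$-block* is an interval of $P_k$ slots starting at a multiple of $P_k$. It consists of $p_k$ sub-blocks, which are $(k-1)$-blocks. Since $p_k\ge19$, for each $s=1,\dots,5$ some sub-block has $6\tau/P_k$ at distance less than $1/3$ from $s$, modulo 6, throughout. Fix one and call it *core $s$*. The first and last sub-blocks have the same property for $s=0$ and $s=6$, and we call them cores 0 and 6.

The stage equals $s$ throughout core $s$. Between cores $s$ and $s+1$, it is always $s$ or $s+1$, modulo 6.

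Use zones $-2n-1,\dots,2n$, start in zone 0, and write $I_k=[-2k,2k]$. Level $k$ owns two *rooms*, $\mathsf L=-2k$ and $\mathsf R=2k$, and two *doors*, $\mathsf l=-2k+1$ and $\mathsf r=2k-1$. Its stage determines the value of $x_k$ and its closed zones as follows. A dash means that $x_k$ is undefined.

| stage | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_k$ | – | 0 | – | – | – | 1 |
| closed if $Q_k=\exists$ | none | $\mathsf{l,r,R}$ | $\mathsf l$ | $\mathsf{l,r}$ | $\mathsf r$ | $\mathsf{L,l,r}$ |
| closed if $Q_k=\forall$ | none | all four | none | none | none | all four |

Zone 0 is closed iff some clause has all its literals defined and false. Zone $-2n-1$ is open iff $\tau\equiv P_n\pmod{p_i}$ for all $i\le n+1$. This timetable is simple.

For an assignment $\beta$ to $x_{k+1},\dots,x_n$, let $\Phi_k(\beta)$ be $Q_kx_k\cdots Q_1x_1\,\psi$ under $\beta$. We prove two statements about any $k$-block, by induction on $k$.

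**(A)** Suppose that $\Phi_k(\beta)$ is true and that, throughout the block, each $x_j$ with $j>k$ is undefined or agrees with $\beta$. Then some run crosses the block within $I_k$, from zone 0 to zone 0.

**(B)** Suppose that $\Phi_k(\beta)$ is false and that, throughout the block, each $x_j$ with $j>k$ is defined and agrees with $\beta$. Then no run crosses the block within $I_k$.

For $k=0$, both statements follow from the rule for zone 0. Now let $k\ge1$.

*Proof of (A).* In the first slot of a sub-block, all lower levels are in stage 0. If $x_k$ is undefined in that slot, then zone 0 is also open, because $\beta$ extends to a satisfying assignment. So all of $I_{k-1}$ is open in such a slot. In particular, a run arriving from a room in this slot can join any run supplied by induction for the sub-block.

- If $Q_k=\forall$, concatenate the inductive runs for $x_k=0$ before core 3, and those for $x_k=1$ from core 3 on.
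- If $Q_k=\exists$ and $x_k=0$ is a witness, use its inductive runs before core 2. Move to $\mathsf R$ in the first slot of core 2 and wait there. Rejoin the inductive run in the first slot of core 6.
- If $Q_k=\exists$ and $x_k=1$ is a witness, move to $\mathsf L$ in the first slot of the block and wait there. Join the inductive runs for $x_k=1$ in the first slot of core 4.

The table shows that these moves and waits use only open zones. It also shows that $x_k$ is undefined or has the chosen value whenever an inductive run is used.

*Proof of (B).* If $Q_k=\forall$, some value of $x_k$ makes the remaining formula false. In the corresponding core, 1 or 5, a run is confined to $I_{k-1}$. This contradicts the induction hypothesis.

If $Q_k=\exists$, both values make the remaining formula false. A run must spend core 1 entirely in $\mathsf L$ or entirely in $I_{k-1}$, so by induction it is in $\mathsf L$. Door $\mathsf l$ is closed from core 1 through core 3, and door $\mathsf r$ is closed from core 3 through core 5. The run therefore cannot be in $\mathsf R$ during core 5. It must spend that core in $I_{k-1}$, which again contradicts the induction hypothesis.

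Finally, apply (A) and (B) to the first $n$-block. The leftmost zone is closed throughout this block, and all zones are open in slot $P_n$. The lemma follows. □

#### Clock Block

**Lemma 6.** *Given a simple timetable on zones $1,\dots,z$ and a starting zone other than 1, one can construct in polynomial time a second timetable, with a start and a goal, and a polynomially bounded integer $Q$, such that:*

- *each zone of the second timetable has a polynomially bounded period;*
- *its starting zone is open in slot $-1$;*
- *for every $\tau$, its goal is reachable within $Q\tau$ slots iff zone 1 of the first timetable is reachable within $\tau$ slots.*

*Proof.* We use an intermediate *program*, which acts on a token placed on one of the lanes $1,\dots,\Lambda$. The program is a list of instructions, executed once in each pass $\tau=0,1,\dots$. There are two kinds of instruction.

- *Linking* an interval of lanes lets a token in that interval move anywhere within it.
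- *Killing* a lane destroys a token on it. A kill may be conditional on $\tau\bmod p_i$ lying in a given set, for one $i$.

*From the simple timetable to a program.* Let $\Gamma\ge2$ exceed all sums that occur in the simple sets. Put $\Lambda=2\Gamma(z+1)$, and represent zone $j$ by lane $\lambda_j=2\Gamma j+1$.

Given a condition on one residue, consider the following sequence, applied to a token on an odd lane.

1. Link every pair $\{2s+1,2s+2\}$.
2. Kill the odd lanes if the condition holds, and the even lanes if it fails.
3. Link every pair $\{2s,2s+1\}$.
4. Kill the even lanes.

The token can survive in exactly one way. It moves two lanes to the right if the condition holds, and stays otherwise. Exchanging steps 1 and 3 gives the corresponding shift to the left.

Consider a simple set of closed slots of zone $j$. Perform one right shift for each condition $g_i(\tau\bmod p_i)\ge v$, where $i\le n+1$ and $1\le v<\Gamma$. This moves the token by $2\sum_ig_i(\tau\bmod p_i)$ lanes. Kill the lanes $\lambda_j+2s$ with $s\in U$ and $0\le s<\Gamma$, and then undo the shifts.

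A token that started on one of the lanes $\lambda_1,\dots,\lambda_z$ can survive this unless it started on $\lambda_j$ and $\tau$ belongs to the set. Doing this for all zones and all their sets is a *purge*.

The program begins with a purge. Next, for $j=1,\dots,z-1$ and then for $j=z-1,\dots,1$, it links $[\lambda_j,\lambda_{j+1}]$, kills the lanes strictly between these two, and purges. The moves that a token can survive in pass $\tau$ are exactly those allowed to a run in slot $\tau$.

Finally, the program links $[1,\lambda_1]$ and kills the lanes below $\lambda_1$. The token can visit lane 1 only in this last link, and it can do so exactly when the simulated run is in zone 1.

*From the program to a timetable.* Use zones $1,\dots,6\Lambda+n+1$. A *rest slot with offset $o\ge0$* opens exactly the zones $3i+o$, $1\le i\le\Lambda$, where zone $3i+o$ represents lane $i$. Each slot described below is placed between two rest slots, and each instruction begins and ends at offset 0.

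- To change the offset from $o$ to $o+1$ or back, open all zones $3i+o$ and $3i+o+1$. A run keeps its lane.
- To link $[i,j]$, open the zones of the rest slot and all zones between $3i$ and $3j$.
- To kill lane $i$ unconditionally, use the rest slot with zone $3i$ closed.
- To kill lane $i$ under a condition modulo $p_k$, change the offset until lane $i$ is in zone $3\Lambda+k$. Use one copy of the rest slot in which this zone is closed iff the condition holds. Then return to offset 0.

A pass takes a polynomial number $Q$ of slots, and we extend the timetable periodically to negative slots. Zone $3\Lambda+k$ has period $Qp_k$ for $1\le k\le n+1$, and every other zone has period $Q$.

The start is the zone representing the initial lane at offset 0. It is open in slot $-1$, which is a rest slot. The goal is zone 3, which a run can reach exactly when the token can visit lane 1. □

#### Putting Blocks Together

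Apply Lemmas 5 and 6, and realize the resulting timetable as in Section 3, with ordinary zones only and $t_0=0$. The grid consists of the columns of the corridor and enough rows for the tallest ring, so it has polynomial size.

Make every wall and every ring guard a separate deterministic obstacle with $p_d=1$. The rings and walls are pairwise disjoint, and guards on the same ring never meet, so Condition (10) holds. The other required conditions hold by construction. Put $v_s$ and $v_g$ in row 0 of the start and goal zones, and let $T=KQ(P_n+1)$. This number has polynomially many bits.

Every path has survivability 0 or 1, and the walls confine an unseen agent to the corridor. By Lemmas 1, 5, and 6, we have $\mathrm{OPT}=1$ if $\Phi$ is true, and $\mathrm{OPT}=0$ if $\Phi$ is false. □
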